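# Aligning Multiple Subsamples of an Arbitrary Graph: When Extra Graphs Replace Knowledge of the Parent

Claude

*Autonomous unpublished manuscript*

## Abstract

An unknown parent graph on $n$ nodes is observed through $m$ anonymized copies, each keeping every edge independently with a fixed probability $s<1$. We impose no random model on the parent, and ask how many copies are needed to align them as well as an oracle that is given the parent. Fix a rate $s_0\in(0,s)$.

Suppose the oracle can locate each individual node, in a copy of rate $s_0$, with error probability at most a small constant $\delta(s_0,s)$. Our main result is that $O(\log^6 n)$ copies then determine the parent up to isomorphism with high probability, and so attain the oracle's risk. The hypothesis allows bounded degrees, where every copy has a positive fraction of isolated nodes. With error probability $1/2+o(1)$, determining the parent can require exponentially many copies.

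If the oracle locates all nodes simultaneously with high probability at rate $s_0$, the worst-case number of copies is $\Theta(\log n)$, and we find its constant within a factor of two. With no hypothesis on the parent, $O(n\log^2 n)$ copies match, within any fixed error, the expected fraction of nodes that the oracle matches at rate $s_0$. This exponent of $n$ is optimal as $s_0\uparrow s$. All results are information-theoretic.

## 1 Introduction

One network is often recorded many times, with edges missing and with no common naming of its nodes. Graph alignment is the problem of restoring the correspondence between the records. Two examples are:

1. **Social networks.** Each platform shows part of an acquaintance network, and aligning the platforms can reveal anonymous users [NS09].
2. **Repeated measurements.** Noisy unlabeled measurements of a network must be aligned before they can be averaged [JLK21].

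Most of the theory assumes that the underlying network, the *parent*, has independent edges. Independence rules out large approximate symmetries, so a correspondence that preserves many edges must be correct. A deterministic parent offers no such guarantee.

Every parent nevertheless comes with a benchmark: no number of copies lets an estimator outperform an oracle that knows the parent. We study when a single estimator reaches this benchmark, and with how many copies.

### 1.1 Related Work

The subsampling model is due to Pedarsani and Grossglauser [PG11]. Exact recovery thresholds for two Erdős–Rényi graphs appear in [CK17, WXY22], and the $k$-core estimator of [CKMP19] was extended to inhomogeneous graphs in [RS23].

Our starting point is the work of Ameen and Hajek [AH24]. For fixed $m$ and an Erdős–Rényi parent with edge probability $C\log n/n$, they locate the exact recovery threshold at $Cs(1-(1-s)^{m-1})=1$; see also Rácz and Zhang [RZ24]. For inhomogeneous parents with edge probabilities polynomially below $n^{-1/2}$, they give a sufficient condition based on pairwise matching and transitive closure. They also show that a known parameter matrix can do the work of an extra graph. We address the reverse question, whether extra graphs can do the work of knowing the parent. Other thresholds and converses for multiple random graphs are in [VM25, AH26].

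Vassaux [Vas26] gives a model-free sufficient condition for partially aligning two graphs, with a converse for a class of sparse inhomogeneous random graphs. Recovery of a random parent by pairwise matching is studied in [JLK21] and by McGregor and Sengupta [MS24]. The latter show that $O(\log n)$ copies suffice for a uniformly random parent, while some parents need $e^{\Omega(n)}$.

In multi-reference alignment of a Gaussian signal, Romanov, Bendory and Ordentlich [RBO21] found a transition in sample complexity at the point where alignment to a known signal becomes possible. The cost of an unknown template in a critical window is studied in [PL27]. To our knowledge, no earlier result compares alignment with the oracle for each individual parent graph.

### 1.2 Contributions

Fix $0<s_0<s<1$ and put $\Delta=\log\frac{1-s_0}{1-s}$. The table summarizes our bounds on the number of graphs of rate $s$.

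| Hypothesis on the oracle at rate $s_0$ | Goal | Sufficient | Limitation |
|---|---|---|---|
| Finds all nodes with probability $1-o(1)$ | Recover the parent | $(4+\varepsilon)\Delta^{-1}\log n$ | $(2-\varepsilon)\Delta^{-1}\log n$ can fail |
| Finds each node with error at most $\delta(s_0,s)$ | Recover the parent | $O(\log^6 n)$ | $e^{\Omega(n)}$ can be needed at error $\frac12+o(1)$ |
| None | Reach the oracle's overlap at rate $s_0$, within $\varepsilon$ | $O(n\log^2n)$ | $n^{1-\varepsilon}$ can fail for $s_0$ near $s$ |

The middle row is the main result. It follows from an entropy inequality: for every prior on such parents, one anonymized copy reveals an inverse polylogarithmic fraction of the entropy of the parent, up to a negligible additive term.

Several tools are adapted from elsewhere. Lemma 9 is a version of Marton's sequential coupling [Mar96]. Lemma 10 combines pinning [Mon08, RT12] with the principle that noise-stable functions have little entropy [BM11], and is related to the decompositions in [Aus20]. Algorithm 1 uses sample splitting, in the spirit of [WRB20]. Lemma 13 uses the spectral contrastive loss [HWGM21] and analytic continuation as in population recovery [MoS13]. Two of the negative results use parity constructions in the tradition of [CFI92].

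## 2 Model

All graphs have node set $[n]$ and are identified with their edge sets. For a permutation $\sigma$, let $\sigma G$ be the relabeled graph. Let $\mathsf P^G_t$ be the law of the subgraph that keeps each edge of $G$ independently with probability $t$. Let $\mu^G_t$ be the law of $\sigma X$, where $X\sim\mathsf P_t^G$ and $\sigma$ is an independent uniform permutation.

The constants $0<s_0<s<1$ are fixed and known. For an unknown parent $G$, we observe
$$G_a=\sigma_aX_a,\qquad a=1,\dots,m,$$
where the $X_a\sim\mathsf P_s^G$ and the uniform permutations $\sigma_a$ are independent. The latent correspondences are $\pi^*_{1a}=\sigma_a\sigma_1^{-1}$.

The *oracle* also knows $G$. Write $\mathrm{Emb}(W,G)$ for the set of permutations $\psi$ with $\psi W\subseteq G$. All embeddings have the same likelihood, so the oracle's posterior for $\sigma_a^{-1}$ is uniform on $\mathrm{Emb}(G_a,G)$. We use three measures of its performance at rate $s_0$.

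1. **Locating one node.** The graph $G$ is *$\delta$-locatable* if there are maps $g_w$ from graphs to nodes such that, for $Y\sim\mathsf P_{s_0}^G$ and an independent uniform $\sigma$,
$$\mathbb P\big(g_w(\sigma Y)\ne\sigma(w)\big)\le\delta\qquad\text{for every }w\in[n].$$
The maps may depend on $G$. Allowing randomized maps gives the same notion.

2. **Locating all nodes.** Put $u(G)=\mathbb P(|\mathrm{Emb}(Y,G)|=1)$. The oracle's optimal probability of recovering $\sigma$ is $\mathbb E[1/|\mathrm{Emb}(Y,G)|]$, which lies between $u(G)$ and $(1+u(G))/2$.

3. **Partial recovery.** The *overlap* of $\hat\pi_{12}$ is the fraction of nodes on which it agrees with $\pi^*_{12}$. Let $\mathrm{opt}(G)$ be the largest expected overlap that the oracle attains at rate $s_0$.

**Notation.** Logarithms are natural. We write $H$, $I$ and $D$ for entropy, mutual information and relative entropy, $h$ for binary entropy, and $\mathcal L$ for the law of a random variable. Inside $D$, a random variable stands for its law. Constants $C$ may change from line to line and depend only on $s_0$, $s$ and, where present, $\varepsilon$. Throughout, $n$ is sufficiently large in terms of these parameters.

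## 3 Main Results and Algorithms

### 3.1 Matching the oracle: Positive results

**Theorem 1.** *There are $\delta>0$ and $C$, depending only on $s_0$ and $s$, with the following property. For $m\ge C\log^6n$ there is a randomized estimator $\hat G(G_1,\dots,G_m)$ such that*
$$\mathbb P(\hat G\cong G)\ge1-n^{-7}\qquad\text{for every }\delta\text{-locatable graph }G.$$

The joint law of the observations and the correspondences depends only on the isomorphism class of $G$. We may therefore run the oracle's rule with $\hat G$ in place of $G$. For any loss with values in $[0,1]$, the resulting risk in estimating $(\pi^*_{12},\dots,\pi^*_{1m})$ is within $n^{-7}$ of the oracle's risk at the full rate $s$.

Theorem 1 follows from the next inequality.

**Theorem 2.** *Let $\delta$ be as in Theorem 1, and let $G$ have any distribution on a set of pairwise non-isomorphic $\delta$-locatable graphs. Then*
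$$H(G)\le C\log^5n\,\big(I(G;G_1)+n^{-8}\big).$$

Locatability can be checked by a deterministic condition, which is a variant of robust self-ordering [GW21].

**Proposition 3.** *Let $\delta\in(0,1)$, let $G$ have maximum degree $d$, and suppose that $s_0b\ge3\log(ed)+\log(4/\delta)$. Assume:*

- *(i) For every $S\subseteq[n]$ and every injection $\phi:S\to[n]$ without fixed points, extended by the identity outside $S$, at least $b|S|$ edges meeting $S$ are not mapped to edges.*
- *(ii) Every $S$ with $|S|\le\log n$ has at least $b|S|$ edges leaving it.*

*Then $G$ is $\delta$-locatable. For large fixed $d$, a random $d$-regular graph satisfies (i) and (ii) with $b=d/3$ with probability $1-o(1)$.*

The proof is in Appendix A. In particular, Theorem 1 applies to parents for which even the oracle misplaces a positive fraction of the nodes. When the oracle places every node correctly, fewer graphs suffice.

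**Theorem 4.** *Let $\varepsilon>0$ and $m\ge(4+\varepsilon)\Delta^{-1}\log n$. For every graph $G$, the output of Algorithm 1 satisfies*
$$\mathbb P(\hat G\not\cong G)\le C\big(1-u(G)+n^{-\varepsilon/2}\big).$$

**Corollary 5 (Random parents).** *Let $G$ have any distribution, for example that of an inhomogeneous random graph with an unrestricted parameter matrix. Suppose that at rate $s_0$ some estimator, using this distribution and any number of graphs, recovers $\pi_{12}^*$ with probability $1-o(1)$. Then at rate $s$, with $m\ge(4+\varepsilon)\Delta^{-1}\log n$, Algorithm 1 recovers both $\pi^*_{12}$ and the isomorphism class of $G$ with probability $1-o(1)$.*

The last positive result has no hypothesis on the parent. It applies even when the parent cannot be learned from subexponentially many graphs.

**Theorem 6.** *For every $\varepsilon>0$ there is $C$ such that, for $m\ge Cn\log^2n$, a single randomized estimator $\hat\pi_{12}$ has expected overlap at least $\mathrm{opt}(G)-\varepsilon$ for every graph $G$.*

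### 3.2 Matching the oracle: Negative results

**Theorem 7.** *Let $\varepsilon>0$ and $\beta=\dfrac{\log(1-(1-s)^2)}{\log(1-(1-s_0)^2)}$.*

*(a) There are non-isomorphic $(\frac12+o(1))$-locatable graphs $G,G'$ with $\mathrm{TV}(\mu_s^G,\mu_s^{G'})\le e^{-\Omega(n)}$.*

*(b) There is a prior on graphs with $\mathrm{opt}(G)=1-o(1)$ under which, for $2\le m\le n^{2\beta-1-\varepsilon}$, every estimator has expected overlap at most $\frac12+o(1)$.*

*(c) There is a prior on graphs with $u(G)=1-o(1)$ under which, for $2\le m\le(2-\varepsilon)\Delta^{-1}\log n$, every estimator recovers $(\pi^*_{12},\dots,\pi^*_{1m})$ with probability $o(1)$. The oracle recovers it with probability $1-o(1)$.*

By (a), the constant $\delta$ in Theorem 1 cannot exceed $1/2$. Since $\beta\to1$ as $s_0\uparrow s$, part (b) shows that no exponent below $1$ works in Theorem 6 for all pairs of rates. It also shows that "every node" in Theorem 1 cannot in general be weakened to "all but $o(n)$ nodes". By (c), the constant in Theorem 4 is within a factor of two of optimal, including its dependence on $\Delta$.

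### 3.3 Estimation algorithm

**Algorithm 1: Recovery through held-out edges**

*Input:* $G_1,\dots,G_m$ and $\varepsilon>0$. Define $\zeta$ by $(1-\zeta)(4+\varepsilon)=4+\varepsilon/2$.

1. Form $G_a^-$ by keeping each edge of $G_a$ independently with probability $s_0/s$.
2. Call a graph $F$ *admissible* if every $G_a$ embeds in $F$, and at least $(1-\zeta)m$ of the graphs $G_a^-$ have exactly one embedding in $F$.
3. Let $\hat G$ be an admissible graph with the fewest edges, or the complete graph if none exists.
4. Choose $\psi_a\in\mathrm{Emb}(G_a,\hat G)$. Return $\hat G$ and $\hat\pi_{1a}=\psi_a^{-1}\psi_1$.

The estimators in Theorems 1 and 6 are optimal mixed strategies in finite games against an adversary who chooses the parent. They depend only on $n,m,s_0,s$. We make no claim of computational efficiency for any of the three estimators.

## 4 Preliminaries: On Joinings of Two Graphs

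This section concerns two graphs whose subsamples can nearly be coupled up to relabeling. We show that a small amount of conditioning makes the relabeling predictable at each node.

Fix
$$\eta=\frac{s_0}{100},\qquad s_1=\frac{s+s_0}2,\qquad\theta=\frac{s_1}s,$$
and choose $\delta\in(0,\eta]$ with
$$h(\delta)\le\eta(1-\theta)/4.\tag{1}$$
This is the constant in Theorems 1 and 2.

### 4.1 On thinning and repairing a subsample

In this subsection, order the edges of $G$ and write $X_i$ for the indicator that the $i$th edge belongs to a random subgraph $X\subseteq G$.

**Lemma 8.** *If $U$ keeps each edge of $X$ independently with probability $\theta$, then $D(U\|\mathsf P^G_{s_1})\le\theta D(X\|\mathsf P_s^G)$.*

*Proof.* Let $S$ contain each index independently with probability $\theta$, so that $U$ is a function of $(S,X_S)$. Data processing and the chain rule bound the left side by
$$\mathbb E\sum_{i\in S}D\big(\mathcal L(X_i\mid X_{S\cap[i-1]})\,\|\,\mathrm{Bern}(s)\big).$$
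By convexity, conditioning on all of $X_{<i}$ can only increase each expected term. The resulting sum is $\theta D(X\|\mathsf P^G_s)$. ∎

For constants $0<t'<t<1$, let $K_{t,t'}(X,\cdot)$ be the kernel that independently keeps each edge of $X$ with probability $t'/t$ and inserts each non-edge with probability $n^{-10}$. This kernel does not depend on $G$, and it commutes with relabeling.

**Lemma 9 (Repair).** *Every random $X\subseteq G$ can be coupled with $Y\sim\mathsf P_{t'}^G$ so that*
$$\mathbb E\,D\big(\mathcal L(Y\mid X)\,\|\,K_{t,t'}(X,\cdot)\big)\le C_{t,t'}\log n\cdot D(X\|\mathsf P_t^G)+n^{-8}.$$

*Proof.* Let $p_i=\mathbb P(X_i=1\mid X_{<i})$. Given $X$, generate the indicators of $Y\subseteq G$ independently:
$$Y_i\sim\mathrm{Bern}(X_it'/p_i)\ \text{ if }p_i\ge t',\qquad Y_i\sim\mathrm{Bern}(t')\ \text{ if }p_i<t'.$$
The vector $Y_{<i}$ depends only on $X_{<i}$ and independent coins. Hence $\mathbb P(Y_i=1\mid X_{<i},Y_{<i})=t'$, and $Y\sim\mathsf P_{t'}^G$.

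Given $X$, the divergence is a sum over node pairs, which fall into three cases.

- A pair outside $G$, or an edge with $p_i\ge t'$ and $X_i=0$, contributes $-\log(1-n^{-10})$. These terms total at most $n^{-8}$.
- An edge with $p_i\ge t'$ and $X_i=1$ contributes at most $C(p_i-t)^2$, by the bound $D\le\chi^2$.
- An edge with $p_i<t'$ contributes at most $C\log n$, and here $(p_i-t)^2\ge(t-t')^2$.

The total is at most $n^{-8}+C\log n\sum_i(p_i-t)^2$. Finally, the chain rule and Pinsker's inequality give $2\sum_i\mathbb E(p_i-t)^2\le D(X\|\mathsf P_t^G)$. ∎

### 4.2 On pinning a joining

A *joining* of $G$ with $F$ is the law $\nu$ of a pair $(X,\psi)$, where $X\subseteq G$, $\psi$ is a permutation, and $\psi X\subseteq F$. Its *cost* is
$$c(\nu)=D(X\|\mathsf P_s^G)+D(\psi X\|\mathsf P_s^F)+n^{-8}.$$
The law of $(\psi X,\psi^{-1})$ is the *reversed* joining of $F$ with $G$, and has the same cost. If $Z$ is a function of $\psi$, let $\nu_z$ be the conditional law given $Z=z$. This is again a joining, and
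$$\mathbb E\,c(\nu_Z)=c(\nu)+I(Z;X)+I(Z;\psi X)\le c(\nu)+2H(Z).\tag{2}$$

**Lemma 10 (Pinning).** *Let $G$ be $\delta$-locatable and let $\nu$ be a joining of $G$ with any graph $F$. There is a function $Z$ of $\psi$ such that $\mathbb E\,c(\nu_Z)\le Cc(\nu)\log n$ and*
$$\mathbb E\max_i\nu_Z(\psi(w)=i)\ge1-\eta\qquad\text{for every }w\in[n].\tag{3}$$

*Proof.* We build $Z$ one bit at a time, starting from the empty string. Suppose (3) fails at $w$. Let $\tilde\psi$ be a conditionally independent copy of $\psi$ given $Z$. Since $\sum_ip_i^2\le\max_ip_i$ for a probability vector, $\mathbb P(\psi(w)\ne\tilde\psi(w))>\eta$.

A uniformly random subset of $[n]$ separates two distinct nodes with probability $1/2$. So for some fixed $S$, the bit $B=\mathbf 1\{\psi(w)\in S\}$ differs from its copy with probability above $\eta/2$. As $h(p)\ge2p(1-p)$, we have $H(B\mid Z)\ge\eta/2$. Append $B$ to $Z$.

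The process stops because $H(Z)\le\log n!$. At that point (3) holds, and the number $r$ of bits satisfies
$$r\le2H(Z)/\eta.\tag{4}$$

It remains to bound $H(Z)$. Thin $X$ to $U$ as in Lemma 8, using independent coins. Repair $U$ to $Y\sim\mathsf P_{s_0}^G$ by Lemma 9 with $K=K_{s_1,s_0}$, taking $Y$ conditionally independent of $(X,\psi)$ given $U$. Then
$$H(Z)\le H(Z\mid\psi Y)+I(Z;\psi U)+I(Z;\psi Y\mid\psi U).\tag{5}$$

*First term.* Let $\rho$ be a fresh uniform permutation. Then $\rho\psi$ is uniform and independent of $Y$. Hence $\rho^{-1}g_w(\rho\psi Y)=\psi(w)$ with probability at least $1-\delta$. Each bit of $Z$ can thus be guessed from $\psi Y$ with error at most $\delta$. By Fano's inequality, (4) and (1),
$$H(Z\mid\psi Y)\le rh(\delta)\le\tfrac12(1-\theta)H(Z).$$

*Second term.* Given $Z$, the graph $\psi U$ is a thinning of $\psi X\subseteq F$. By Lemma 8 applied in $F$,
$$I(Z;\psi U)\le\mathbb E\,D\big(\mathcal L(\psi U\mid Z)\|\mathsf P^F_{s_1}\big)\le\theta\,\mathbb E\,D\big(\mathcal L(\psi X\mid Z)\|\mathsf P_s^F\big)\le\theta\big(c(\nu)+H(Z)\big).$$

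*Third term.* Since $Z$ is a function of $\psi$, and $K$ commutes with relabeling,
$$I(Z;\psi Y\mid\psi U)\le\mathbb E\,D\big(\mathcal L(\psi Y\mid\psi,U)\|K(\psi U,\cdot)\big)=\mathbb E\,D\big(\mathcal L(Y\mid U)\|K(U,\cdot)\big).$$
By Lemmas 8 and 9, this is at most $Cc(\nu)\log n$.

Substituting in (5) gives $\frac12(1-\theta)H(Z)\le Cc(\nu)\log n$. Now apply (2). ∎

## 5 Proofs for Main Results

### 5.1 From joinings to labels: Intuition behind the proof of Theorem 2

Let $j=I(G;G_1)$. We will construct a random transcript that determines $G$, yet has mutual information only about $j\log^5n$ with it. The transcript is a device of the proof and is never shown to the estimator.

A posterior sample $F$ given one copy comes with a joining of average cost about $2j$. After pinning, the joining lets us label fresh copies of $G$ by the nodes of $F$, at a small cost in information. Any given node receives a stable label with constant probability, so $O(\log n)$ independent attempts give every node one.

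There is one further difficulty. Some labels move among different nodes from copy to copy, and they must be discarded. A second application of pinning, to the reversed joining, provides a test for them.

A *labeler* for $G$ is a kernel from a graph $W\sim\mu_{s_0}^G$ to a permutation $\lambda$. We regard $\lambda(i)$ as the node of $W$ that receives label $i$.

For a graph $F$, define a reference law $Q^F$ for $(W,\lambda)$ as follows. Pass a sample of $\mathsf P_s^F$ through $K_{s,s_0}$ to get $Y'$, draw an independent uniform $\lambda$, and set $W=\lambda Y'$. This law has full support and does not depend on $G$. The *price* of a labeler relative to $F$ is $D\big((W,\lambda)\|Q^F\big)$.

**Lemma 11.** *Let $G$ be $\delta$-locatable and let $\nu$ be a joining of $G$ with $F$. There is a labeler $\Lambda_\nu$ of price at most $Cc(\nu)\log n$ such that*
$$\mathbb P\big(\lambda(i)=g_w(W)\big)\ge\nu(\psi(w)=i)-\delta\qquad\text{for all }i,w.\tag{6}$$

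*Proof.* Draw $(X,\psi)\sim\nu$. Repair $X$ to $Y\sim\mathsf P_{s_0}^G$ with $K=K_{s,s_0}$, conditionally independently of $\psi$ given $X$. For an independent uniform $\sigma$, set $W=\sigma Y$ and $\lambda=\sigma\psi^{-1}$. Let $\Lambda_\nu$ be the conditional law of $\lambda$ given $W$. If $\psi(w)=i$ then $\lambda(i)=\sigma(w)$, which proves (6).

The permutation $\lambda$ is uniform and independent of $\psi Y$, and $W=\lambda(\psi Y)$. The price is therefore
$$D(\psi Y\|\mathsf P_s^FK)\le D(\psi X\|\mathsf P_s^F)+\mathbb E\,D\big(\mathcal L(\psi Y\mid\psi X)\|K(\psi X,\cdot)\big).$$
By convexity, the last term can only increase if we also condition on $\psi$. It then becomes the quantity bounded in Lemma 9. ∎

**Lemma 12.** *Suppose in addition that $F$ is $\delta$-locatable. There is a second labeler $\Lambda^*_\nu$, of price at most $Cc(\nu)\log^2n$, with the following property. Draw $\lambda$ from $\Lambda_\nu$ and $\lambda^*$ from $\Lambda_\nu^*$, independently given $W$, and put $\alpha(i)=\mathbb P(\lambda(i)=\lambda^*(i))$.*

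*(a) If $\nu(\psi(w)=i)\ge1-2\eta$ for some $w$, then $\alpha(i)\ge1-6\eta$.*

*(b) For every $i$ there is a node $w$ with $\mathbb P(\lambda(i)=g_w(W))\ge\alpha(i)-2\eta$.*

*Proof.* Apply Lemma 10 to the reversed joining. This gives a function $Z$ of $\psi$ and nodes $w_z(i)$ such that
$$\mathbb E\,c(\nu_Z)\le Cc(\nu)\log n,\qquad\mathbb E\,\nu_Z\big(\psi(w_Z(i))=i\big)\ge1-\eta\quad\text{for all }i.$$
The labeler $\Lambda_\nu^*$ draws $Z'$ with the law of $Z$, independently of $(W,\lambda)$, and applies $\Lambda_{\nu_{Z'}}$ to $W$. Its price is bounded by Lemma 11 and convexity.

(a) The joinings $\nu_z$ average to $\nu$, so (6) also holds for $\lambda^*$. Each of $\lambda(i)$ and $\lambda^*(i)$ then equals $g_w(W)$ with probability at least $1-3\eta$.

(b) Applying (6) to each $\nu_z$ shows that $\lambda^*(i)=g_{w_{Z'}(i)}(W)$ with probability at least $1-2\eta$. Hence $\lambda(i)=g_{w_{Z'}(i)}(W)$ with probability at least $\alpha(i)-2\eta$. Since $Z'$ is independent of $(W,\lambda)$, some fixed value of $Z'$ attains this bound. ∎

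### 5.2 Assembling the transcript: Proofs of Theorems 2 and 1

*Proof of Theorem 2.* Write $j=I(G;G_1)$.

**Step 1: A joining of small cost.** Given $G_1$, draw $(F,\sigma')$ from the posterior law of $(G,\sigma_1)$, independently of everything else. Put $\psi=(\sigma')^{-1}\sigma_1$, so that $\psi X_1=(\sigma')^{-1}G_1\subseteq F$. The conditional law $\nu^{G,F}$ of $(X_1,\psi)$ given $(G,F)$ is then a joining.

The triple $(F,\sigma',G_1)$ has the same law as $(G,\sigma_1,G_1)$. In particular, $F$ is $\delta$-locatable and $I(F;G_1)=j$. Data processing gives
$$I(G;F)+I(X_1;F\mid G)=I(G,X_1;F)\le j.$$
By symmetry, $I(\psi X_1;G\mid F)\le j$. These two conditional informations are the expectations of the two divergences in $c(\nu^{G,F})$. Thus $\mathbb E\,c(\nu^{G,F})\le2j+n^{-8}$.

Given $G$, generate a *chart* $(F,\nu)$ as follows. Draw $F$ from its conditional law given $G$. Apply Lemma 10 to $\nu^{G,F}$, draw a value $z$ of the resulting variable, and set $\nu=\nu_z^{G,F}$. Then
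$$I(G;F)\le j,\qquad\mathbb E\,c(\nu)\le C(j+n^{-8})\log n.\tag{7}$$
By (3) and Markov's inequality, for every value of $G$ and every $w$,
$$\mathbb P\Big(\max_i\nu(\psi(w)=i)\ge1-2\eta\ \Big|\ G\Big)\ge\frac12.\tag{8}$$

**Step 2: The transcript.** Let $L=\lceil C_1\log n\rceil$ for a large constant $C_1$. Given $G$, draw independent charts $(F_a,\nu_a)$ for $a\le L$.

Given $G$ and the charts, run $L$ independent rounds. In each round draw $W\sim\mu_{s_0}^G$. Then, independently given $W$, draw $\lambda_a$ from $\Lambda_{\nu_a}$ and $\lambda_a^*$ from $\Lambda_{\nu_a}^*$ for all $a\le L$.

The transcript $T$ consists of $F_1,\dots,F_L$ and the outcomes $(W,(\lambda_a,\lambda_a^*)_a)$ of all rounds. It does not include the joinings.

**Step 3: The transcript carries little information.** The $F_a$ are independent given $G$, so $I(G;F_1,\dots,F_L)\le Lj$. For one round, use the reference law
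$$Q^{F_1}(W)\prod_{a=1}^LQ^{F_a}(\lambda_a\mid W)\,Q^{F_a}(\lambda_a^*\mid W),$$
which depends only on $F_1,\dots,F_L$.

Condition on $G$ and the charts. By the chain rule and conditional independence given $W$, the divergence of one round from this reference is at most the sum of the $2L$ prices. The expected divergence over all rounds bounds their mutual information with $G$ given $F_1,\dots,F_L$. Lemmas 11 and 12, together with (7), yield
$$I(G;T)\le Lj+CL^2\log^2n\cdot\mathbb E\,c(\nu)\le C(j+n^{-8})\log^5n.\tag{9}$$

**Step 4: The transcript determines $G$.** A *label* is a pair $x=(a,i)$, and its *position* in a round is $\lambda_a(i)$. From $T$, compute the frequencies over the rounds of the following events:

- $\lambda_a(i)=\lambda_a^*(i)$, for each label;
- the two positions coincide, for each pair of labels;
- the two positions are adjacent in $W$, for each pair of labels.

Let $\mathcal E$ be the event that both of the following hold. First, all these frequencies are within $\eta$ of their conditional means given $G$ and the charts. Second, every node $w$ has a label $(a,i)$ with $\nu_a(\psi(w)=i)\ge1-2\eta$. Hoeffding's inequality and (8) give
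$$\mathbb P(\mathcal E^c)\le6(nL)^2e^{-2\eta^2L}+n2^{-L}\le n^{-10}.$$

Accept a label if its frequency of the first kind is at least $1-7\eta$. For the analysis, work on $\mathcal E$ and consider a fresh round with the same $G$ and charts. Write its graph as $W=\sigma Y$.

An accepted label $x$ has $\alpha\ge1-8\eta$. By Lemma 12(b) and locatability, there is a node $w(x)$ such that
$$\mathbb P\big(\text{the position of }x\text{ is }\sigma(w(x))\big)\ge1-11\eta.\tag{10}$$
This node is unique because $11\eta<1/2$.

Every node arises in this way. Indeed, a label with $\nu_a(\psi(w)=i)\ge1-2\eta$ is accepted by Lemma 12(a). By (6), its position is $\sigma(w)$ with probability at least $1-4\eta$.

Now let $x,y$ be accepted. By (10), their frequencies of coincidence and of adjacency are within $23\eta$ of
$$\mathbf 1\{w(x)=w(y)\}\qquad\text{and}\qquad s_0\mathbf 1\big\{\{w(x),w(y)\}\in G\big\},$$
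respectively. Since $23\eta<s_0/2$, thresholding at $1/2$ and $s_0/2$ determines both indicators. The first partitions the accepted labels into $n$ classes, and the second places a copy of $G$ on those classes.

Fano's inequality now gives
$$H(G\mid T)\le h(n^{-10})+n^{-10}\binom n2\log2\le n^{-8}.$$
Adding (9) proves the theorem. ∎

*Proof of Theorem 1.* Choose one representative of each isomorphism class of $\delta$-locatable graphs, and put any prior on them. Let $H_k=H(G\mid G_1,\dots,G_k)$, and let $A=C\log^5n$ be the factor in Theorem 2. Apply that theorem to the posterior after $k$ graphs and average:
$$H_k\le A(H_k-H_{k+1}+n^{-8}).$$
Hence $H_{k+1}\le(1-1/A)H_k+n^{-8}$. For $m\ge10A\log n$,
$$H_m\le n^2e^{-m/A}+An^{-8}\le n^{-7}.$$

Every probability vector satisfies $1-p_{\max}\le-\log p_{\max}\le H(p)$. So the maximum a posteriori estimator has error at most $n^{-7}$. This holds for every prior, and there are finitely many parents and deterministic estimators. The minimax theorem therefore provides one randomized estimator with this error bound for every $\delta$-locatable parent. ∎

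### 5.3 Analyzing Algorithm 1: Proofs of Theorem 4 and Corollary 5

*Proof of Theorem 4.* By Markov's inequality, $G$ is admissible except with probability $(1-u(G))/\zeta$. It remains to exclude every $F\not\cong G$ with $|F|\le|G|$.

For such an $F$, let $k=\min_\psi|G\setminus\psi F|\ge1$. A copy of $F$ arises from $G$ by deleting $k$ edges and adding at most $k$. Thus at most $n^{4k}$ isomorphism classes have a given value of $k$.

Write $G_a^-=\sigma_aX_a^-$, and condition on all $\sigma_a$ and $X_a^-$. The edges of $G\setminus X_a^-$ are absent from $X_a$ independently, each with probability $(1-s)/(1-s_0)=e^{-\Delta}$.

Suppose $X_a^-$ has exactly one embedding $\psi$ in $F$. Then $X_a$ can embed in $F$ only through $\psi$. The set $G\setminus\psi^{-1}F$ has at least $k$ edges, none of them in $X_a^-$, and all must be absent from $X_a$. This has conditional probability at most $e^{-k\Delta}$.

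Admissibility requires this for at least $(1-\zeta)m$ indices, and those indices are determined by the conditioning. A union bound gives
$$\mathbb P(\hat G\not\cong G)\le\frac{1-u(G)}\zeta+\sum_{k\ge1}n^{4k}e^{-(1-\zeta)mk\Delta}\le\frac{1-u(G)}\zeta+\sum_{k\ge1}n^{-k\varepsilon/2}.\qquad∎$$

*Proof of Corollary 5.* Reveal $G$ and every $\sigma_a$ with $a\ne2$ to the given estimator. Its success probability is still at most $\mathbb E(1+u(G))/2$. Hence $\mathbb E\,u(G)\to1$, and Theorem 4 gives $\hat G\cong G$ with probability $1-o(1)$. Moreover, $X_1\supseteq X_1^-$ and $X_2\supseteq X_2^-$ embed uniquely in $G$ with probability $1-o(1)$. On these events $\hat\pi_{12}=\pi^*_{12}$. ∎

### 5.4 Aligning without learning the parent: Proof of Theorem 6

The next lemma says that a graph with nearly the right distribution of copies gives nearly the right alignment. It need not be isomorphic to the parent.

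**Lemma 13.** *For every $\varepsilon>0$ there is $\tau=\tau(\varepsilon,s_0,s)>0$ with the following property. Each graph $F$ defines a rule for matching two graphs of rate $s_0$. This rule has expected overlap at least $\mathrm{opt}(G)-\varepsilon$ under every parent $G$ with $\mathrm{TV}(\mu_s^G,\mu_s^F)\le\tau$.*

*Proof.* Call $f$ a *score* if it maps graphs to doubly stochastic $n\times n$ matrices and satisfies $f(\sigma W)_{\sigma v,w}=f(W)_{v,w}$. Define a score $f_G$ by letting $f_G(W)_{v,w}$ be the fraction of embeddings of $W$ in $G$ that send $v$ to $w$. If there is no embedding, let all entries be $1/n$.

Let $W_1,W_2$ be anonymized copies of $G$ of rate $s_0$, and let $\Pi$ be the permutation matrix of their correspondence. Using the Frobenius norm, put
$$M_f=f(W_1)f(W_2)^{\mathsf T},\qquad R_G(f)=\frac1n\mathbb E_G\|M_f-\Pi\|^2.$$
Since $M_{f_G}=\mathbb E_G[\Pi\mid W_1,W_2]$,
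$$R_G(f)-R_G(f_G)=\frac1n\mathbb E_G\|M_f-M_{f_G}\|^2.\tag{11}$$

Let $Y\sim\mathsf P_{s_0}^G$, and obtain $Y^\rho$ by independently resampling each edge indicator with probability $1-\rho$. Define
$$S_{G,f}(\rho)=\frac1n\mathbb E\langle f(Y),f(Y^\rho)\rangle.$$
Expanding the entries of $f$ in the biased Fourier basis shows that $S_{G,f}$ is a polynomial with nonnegative coefficients. Their sum is $S_{G,f}(1)\le1$. By equivariance of $f$,
$$R_G(f)=1-2S_{G,f}(0)+\frac1n\mathbb E_G\|M_f\|^2.\tag{12}$$

The last term is the mean of a $[0,1]$-valued function of $(W_1,W_2)$. It changes by at most $2\tau$ when $G$ is replaced by $F$.

For the middle term, note that $Y\cup Y^\rho$ has rate $s_0+(1-\rho)s_0(1-s_0)$. This is at most $s$ when $\rho\ge1-(s-s_0)$. For such $\rho$, the pair $(Y,Y^\rho)$ can be simulated, up to a common relabeling, from one anonymized copy of rate $s$. To do so, assign each observed edge independently to both graphs, one of them, or neither, with the appropriate probabilities. Therefore
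$$|S_{G,f}-S_{F,f}|\le\tau\quad\text{on }[1-(s-s_0),1].$$

The difference is analytic and bounded by $2$ on the unit disc. By Montel's theorem and the identity theorem, its absolute value at $0$ is at most some $\omega(\tau)$ that tends to $0$ with $\tau$. The function $\omega$ depends only on $s-s_0$.

By (12), $|R_G(f)-R_F(f)|\le\gamma:=2\omega(\tau)+2\tau$ for all scores. Since $f_F$ minimizes $R_F$, equation (11) gives
$$\frac1n\mathbb E_G\|M_{f_F}-M_{f_G}\|^2\le2\gamma.$$

The rule defined by $F$ chooses a permutation matrix $\hat\Pi$ maximizing $\langle\hat\Pi,M_{f_F}\rangle$. Under $G$, the conditional expected overlap of any $\hat\Pi$ is $\langle\hat\Pi,M_{f_G}\rangle/n$. Permutation matrices have norm $\sqrt n$, so the rule loses at most $2\sqrt{2\gamma}$ in expectation. Choose $\tau$ so that this is at most $\varepsilon$. ∎

*Proof of Theorem 6.* Put any prior on representatives of the isomorphism classes of graphs. Call $G_3,G_4,\dots$ the auxiliary graphs, and let $m_0=\lceil5s^{-1}\log n\rceil$.

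If the permutations of the first $m_0$ auxiliary graphs were revealed, their aligned union would be $G$ except with probability $n^{-3}$. By Fano's inequality, the entropy of $G$ given these graphs alone is at most $m_0\log n!+1$.

By the chain rule, for any $N$ there is $k\in[m_0,m_0+N)$ such that, given the first $k$ auxiliary graphs, one further graph has mutual information at most
$$j=(m_0\log n!+1)/N$$
with $G$. Draw $F$ from the posterior given those $k$ graphs. Comparing both $\mu_s^G$ and $\mu_s^F$ with the posterior predictive law, Pinsker's inequality gives
$$\mathbb E\,\mathrm{TV}(\mu_s^G,\mu_s^F)\le\sqrt{2j}.$$

For a suitable $N=O(n\log^2n)$, this is at most $\varepsilon\tau$. Then $F$ satisfies the hypothesis of Lemma 13 with probability at least $1-\varepsilon$.

Thin $G_1,G_2$ to rate $s_0$ and apply the rule defined by $F$. These two graphs are independent of $F$ given $G$, so the average shortfall from $\mathrm{opt}(G)$ is at most $2\varepsilon$. Apply the minimax theorem to this shortfall, and replace $\varepsilon$ by $\varepsilon/2$. ∎

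### 5.5 On necessary conditions: Proof of Theorem 7

We first show how to give the nodes visible colors. Split $[n]=A\cup V$ with $|A|=\lceil\log^2n\rceil$, and call the nodes of $A$ *anchors*.

**Lemma 14.** *Partition $V$ into color classes of size at most $\sqrt n$. There is a bipartite graph $B$ between $A$ and $V$, in which nodes of equal color have equal neighborhoods, with the following property. Let $J$ be any graph on $V$ of maximum degree at most $n/2$. From an anonymized copy of $B\cup J$ of rate $s_0$ or $s$, an observer who knows $B$ identifies all anchors and all colors with probability at least $1-n^{-10}$.*

*Proof.* Join the $k$th anchor to each whole color class independently with probability $p_k=0.6+0.3k/|A|$. By Hoeffding's inequality, some outcome has two properties:

- Anchor $k$ has degree within $n^{0.8}$ of $p_k|V|$.
- For every ordered pair of distinct colors, at least $0.05|A|$ anchors are adjacent to the first and not to the second.

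Fix such a $B$. In a copy, all degrees are within $n^{0.8}$ of their means except with superpolynomially small probability. The anchors are then the nodes of largest degree, in the correct order.

The retained anchor neighbors of a node lie in the neighborhood of a given wrong color with probability at most $(1-s_0)^{0.05|A|}$. A union bound completes the proof. ∎

All parents below have the form $B\cup J$, and each node of $V$ not used by $J$ gets its own color. Color-preserving permutations of $V$ are automorphisms of $B$.

For (a) and (b), the graph $J$ is a double cover of a base graph with signs $x_{vw}\in\mathbb Z_2$. Its nodes are $(v,b)$ with $b\in\mathbb Z_2$, and its edges are $\{(v,b),(w,b+x_{vw})\}$. Each *fiber* $\{(v,0),(v,1)\}$ is a color class.

A base edge is *visible* in a copy if at least one of its two lifts is retained. At rate $t$, this has probability $\bar t=1-(1-t)^2$. Suppose two sign vectors satisfy
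$$x_{vw}+x'_{vw}=y_v+y_w\qquad\text{on all visible edges}.\tag{13}$$
Given the visible set, swapping the fibers with $y_v=1$ carries the law of the subsample under $x$ to its law under $x'$.

*Proof of (a).* Let the base graph be a cycle of length $\ell=\lfloor n/3\rfloor$, and take sign vectors of even and of odd sum. Removing the anchors, which are recognized by degree, and the unused nodes leaves two $\ell$-cycles in one case and one $2\ell$-cycle in the other. The parents are therefore not isomorphic. This is a colored version of the example in [MS24].

Guessing within a fiber locates each node with error at most $\frac12+n^{-10}$. Equation (13) is solvable unless all base edges are visible, so the total variation distance is at most $\bar s^{\,\ell}$. ∎

*Proof of (b).* Let $N=\lfloor n/\log^2n\rfloor$, and let $\ell=O(\log n)$ be the largest integer with $N\bar s_0^{\,\ell}\ge\log n$. The base graph consists of a root $o$, a clique $Q$ on $(\frac12-o(1))n$ nodes, and $N$ internally disjoint paths of length $\ell$ from $o$ to a node of $Q$.

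Give the two nodes over $o$ different colors. The first edge of each path has an independent uniform sign, and all other signs are zero. Call a path *open* in a copy if all its edges are visible.

At rate $s_0$, with probability $1-o(1)$ some path is open and the visible part of $Q$ is connected. The oracle follows visible edges from the root and identifies all nodes over $Q$. Thus $\mathrm{opt}(G)=1-o(1)$ for every choice of signs.

At rate $s$, a path is open with probability $\bar s^{\,\ell}=n^{-\beta+o(1)}$. The probability that some path is open in both $G_1$ and another copy is at most $mn^{1-2\beta+o(1)}=o(1)$. Condition on visible sets for which this does not happen. The signs remain uniform.

Flip the first sign of each path that is open in $G_1$. We solve (13) in each copy, always with $y_o=0$.

- In $G_1$, put $y=1$ on $Q$ and on the interiors of the open paths. On each other path, let $y$ change from $0$ to $1$ across an invisible edge.
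- In every other copy, each flipped path has an invisible edge. Put $y=1$ on the interior nodes of that path before its first invisible edge, and $y=0$ elsewhere.

Let $\gamma_a$ be the resulting product of fiber swaps in copy $a$. Flip the signs and replace each $(X_a,\sigma_a)$ by $(\gamma_aX_a,\sigma_a\gamma_a)$. This involution preserves the conditional law and all observations, but changes $\pi_{12}^*$ at every node over $Q$. An estimator is therefore correct on at most half of those nodes in expectation. ∎

*Proof of (c).* Put $\kappa=-\log(1-s)$ and $\kappa_0=-\log(1-s_0)$, so that $\Delta=\kappa-\kappa_0$. Choose $\kappa_1\in(0,\kappa_0)$ with $(2-\varepsilon)(\kappa-\kappa_1)<2\Delta$. Set
$$q=\lceil e^{\sqrt{\log n}}\rceil,\qquad r=\lfloor|V|/q\rfloor,\qquad M=\binom r2=n^{2-o(1)},\qquad k=\lceil\kappa_1^{-1}\log q\rceil.$$

Let $J_0$ consist of $q$ disjoint $r$-cliques, each with one node of each of $r$ colors. Obtain $J$ by deleting an independent uniform set $E_i$ of $k$ edges from clique $i$. Since $(qk)^2=o(M)$, the $E_i$ are disjoint as sets of color pairs with probability $1-o(1)$. The prior in the theorem is conditioned on this event. The conditioning changes probabilities by $o(1)$, so we omit it when bounding estimators.

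*The oracle.* At rate $s_0$ or $s$, it finds the colors and the $q$ connected components except with probability $O(n^{-10})$. It must then assign components to cliques. Component $i$ avoids a given wrong set $E_{i'}$ with probability at most $e^{-\kappa_0k}$. A union bound over the cycles of a wrong assignment gives error at most
$$\sum_{l\ge2}(qe^{-\kappa_0k})^l=o(1/\log n).$$
Hence $u(G)=1-o(1)$, and the oracle aligns all $m=O(\log n)$ graphs with probability $1-o(1)$.

*Other estimators.* Take $B\cup J_0$ as a reference parent. Its cliques can be permuted independently in copies $2,\dots,m$ without changing the observations or the law. Under this parent, any estimator succeeds with probability at most $(q!)^{-(m-1)}$.

Let $N_i$ count the edges of clique $i$ that appear in no $X_a$, and let $\bar N$ be the average of the $N_i$. The likelihood ratio of $(X_a,\sigma_a)_{a\le m}$ under the prior, relative to the reference, is
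$$\prod_{i=1}^q\frac{\binom{N_i}k}{\binom Mk}e^{\kappa mk}\le\Big(\frac{\bar Ne^{\kappa m}}M\Big)^{qk}.$$

Under the prior, $\sum_iN_i$ has the law of $qk+\mathrm{Bin}(q(M-k),e^{-\kappa m})$. Its variance is at most its mean, which diverges. So $\bar N\le(1+o(1))(k+Me^{-\kappa m})$ with probability $1-o(1)$.

Since $\log q!=(\kappa_1-o(1))qk$, the success probability is at most
$$o(1)+\Big[(1+o(1))\Big(1+\frac{ke^{\kappa m}}M\Big)e^{-(m-1)(\kappa_1-o(1))}\Big]^{qk}.$$
By the choice of $\kappa_1$, we have $ke^{(\kappa-\kappa_1+o(1))m}/M\to0$. The bracket is thus at most $e^{-\kappa_1}+o(1)<1$, and the bound tends to zero. ∎

## 6 Conclusion

Suppose an oracle can locate each node with small constant error at a slightly lower subsampling rate. Then polylogarithmically many anonymized copies reveal the entire parent, and keeping the parent secret gives no further protection against alignment. This requires no randomness in the parent. Several questions remain.

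- **The critical error.** Does Theorem 1 hold, with some polylogarithmic bound, for every $\delta<1/2$?
- **Sharp counts.** The exponent $6$ is unlikely to be optimal. In Theorem 4, the best constant lies between $2$ and $4$.
- **The gap between rates.** Can polynomially many copies compete with the oracle at rate $s$ itself, for every parent?
- **Efficient reductions.** If the oracle runs in polynomial time on a class of parents, when can the parent be recovered in polynomial time?

## Appendix A. On a sufficient condition for locatability: Proof of Proposition 3

Let $Y\sim\mathsf P_{s_0}^G$, and let the oracle use any embedding. It can misplace $w$ only if some $\psi\in\mathrm{Emb}(Y,G)$ moves $w$. Let $S$ be the component of $w$ in the subgraph of $Y$ induced on the nodes moved by $\psi$. Put $k=|S|$ and $\phi=\psi|_S$. There are at most $(ed)^k$ connected sets of size $k$ containing $w$.

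*Case 1: $k\le\log n$ and no edge of $Y$ leaves $S$.* By (ii), this has probability at most $e^{-s_0bk}$ for each $S$.

*Case 2: all other outcomes.* Every edge of $Y$ leaving $S$ ends at a fixed point of $\psi$. So the extended map $\phi$ sends every edge of $Y$ meeting $S$ to an edge. By (i), this has probability at most $e^{-s_0bk}$ for each pair $(S,\phi)$.

To count the maps $\phi$, choose a rooted spanning tree of $S$ made of edges of $Y$. There are at most $kd^{k-1}$ possible rooted trees. Once the root's image is chosen, the other images have at most $d^{k-1}$ choices.

If an edge of $Y$ leaves $S$, take its endpoint in $S$ as the root. The root's image then has at most $d^2$ choices. Otherwise $k>\log n$, and the image has at most $n\le e^k$ choices. In all, there are at most $(ed)^{3k}$ pairs $(S,\phi)$.

Combining the two cases, the error probability is at most
$$2\sum_{k\ge1}\big((ed)^3e^{-s_0b}\big)^k\le\delta.$$

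Now let $G$ be a random $d$-regular graph with $d$ large and fixed. With probability $1-o(1)$, every $S$ with $|S|\le n/2$ has at least $(d/2-\sqrt{d\log2})|S|$ edges leaving it [Bol88]. This gives (ii).

For (i), fix $(S,\phi)$ with $|S|=k$, and suppose that at least $28k$ edges meeting $S$ are mapped to edges. At most $k/2$ are mapped to themselves. The extended map is at most four-to-one on node pairs, so each remaining couple $(e,\phi e)$ shares an edge with at most eight others. Hence there are $3k$ disjoint couples, which can be chosen in at most $\binom{kn}{3k}\le n^{3k}$ ways.

In the configuration model, any $6k\le dn/4$ specified edges are all present with probability at most $(2d/n)^{6k}$. Conditioning on simplicity multiplies this by at most a constant $C_d$. There are at most $n^{2k}$ pairs $(S,\phi)$, so the total probability is at most
$$C_d\sum_{k\ge1}\big((2d)^6/n\big)^k=o(1).$$

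At least $dk/2$ edges meet $S$, and $d/2-28\ge d/3$ for large $d$. This proves (i). ∎
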